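\documentclass[12pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\w{{\mathbf w}}
\def\e{{\mathbf e}}
\def\g{{\mathbf g}}
\def\bb{{\mathbf b}}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\X{{\mathcal X}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Limits of Closed-Form Shrinkage in $\ell_1^p$-Regularized Kaczmarz Algorithms for Sparse Tensor Recovery}
\author{Claude}
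\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaczmarz algorithms regularized by a power $p>1$ of the $\ell_1$ norm use a soft threshold that adapts to the iterate. Henneberger and Qin compute this threshold by a closed formula in the $\ell_1$ norm alone. The formula differs from the proximal operator, and we show that it cannot be repaired cheaply. Consider any threshold that depends only on the $\ell_1$ norm and never erases a nonzero input. For tensors with $n$ entries and any measurement operator, producing all $1$-sparse tensors requires $\sqrt{2n}-\frac12$ measurements, and producing all $2$-sparse tensors requires $\Omega((n/\log n)^{2/3})$. For $p=2$, fixed sparsity and a fixed regularization parameter $\lambda$, the exact operator needs only $O(\log n)$. In the same setting both exponents are optimal for making the targets fixed points of the iteration with the closed formula, and for sparsity one we also prove convergence of the single-block iteration. More generally, a threshold computed from the norms $\ell_1,\dots,\ell_k$ that never exceeds the exact threshold for $p=2$ requires $\Omega(n^{1/(k+1)})$ measurements. This order is sharp for fixed $k$ and $\lambda\ge k/4$. For Gaussian matrices, the closed formula needs $n-O(n/\log n)$ measurements to produce even one $1$-sparse vector.
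\end{abstract}

\section{Introduction}

Regularized Kaczmarz algorithms find structured solutions of large linear systems while reading a few equations at a time. Each step moves an auxiliary variable within the row space of the system and then shrinks it. Soft thresholding at a constant level gives the sparse Kaczmarz method \cite{lorenz,schopfer}, which Chen and Qin extended to tensors \cite{chen}. For suitable measurements and a threshold that is large relative to the signal, the underlying model recovers signals of fixed sparsity from logarithmically many measurements \cite{laiyin}.

Recently, Henneberger and Qin \cite{hq} replaced the $\ell_1$ norm by its $p$-th power, written $\ell_1^p$. For $p>1$ the threshold follows the size of the input, and the largest entry always survives. Prater-Bennette, Shen and Tripp compute the proximal operator of $\ell_1^p$ by identifying its support \cite{prater}. In contrast, \cite[Lemma 3.1]{hq} offers a formula that needs only the $\ell_1$ norm of the input. This formula agrees with the proximal operator when no entry is shrunk to zero, but not in general. One may still hope that it is adequate for recovery, or that it becomes so after changing its constants or including a few more norms.

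In this paper, we measure the cost of all such formulas in the number of measurements. The iterates lie in the image of the row space under the shrinkage map. We show that this image contains a sparse tensor only if the row space contains a tensor whose entries cluster at a few values. This links the question to Gerzon's bound for equiangular lines \cite{lemmens}, to the absolute bound of Delsarte, Goethals and Seidel \cite{dgs}, and to ranks of matrices with few distinct entries \cite{bukh}. Those results concern entries that take a few values exactly. Here the values are approximate and depend on the target, and a second nonzero entry creates an arithmetic obstruction that goes beyond Gerzon's bound. Limits of thresholding operators were studied in \cite{liu} for a different purpose, the convergence of iterative thresholding at a prescribed sparsity. We know of no earlier measurement bound for the rules considered here beyond the general bounds of compressed sensing, which are at most logarithmic for fixed sparsity \cite{foucart}.

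Let $n$ be the number of unknown entries, $m$ the number of independent scalar measurements, and $\lambda$ the regularization parameter. Our contributions are the following.
\begin{enumerate}
\item Suppose the threshold depends only on the $\ell_1$ norm and never erases a nonzero input. Producing all $1$-sparse tensors forces $m(m+1)/2\ge n$. The formula of \cite{hq} with $p=2$ and $\lambda\ge1/4$ meets this bound to within one measurement.
\item For the same thresholds, producing all $2$-sparse tensors forces $m=\Omega((n/\log n)^{2/3})$. For $p=2$ and fixed $s$ and $\lambda$, we construct $O(n^{2/3}\log^4n)$ measurements for which every $s$-sparse tensor is a fixed point of the iteration with that formula.
\item Thresholds computed from the first $k$ norms that never exceed the exact threshold for $p=2$ force $m+1\ge n^{1/(k+1)}/(2+8\lambda)$. For fixed $\lambda$, the number of norms needed to produce all $1$-sparse tensors from $O(\log n)$ measurements is of order $\log n$.
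\item For a Gaussian matrix with $m=(1-\delta)n$ rows, the thresholds in item 1 give only iterates that are zero or have more than $e^{-30/\delta}n$ nonzero entries, with probability at least $1-3e^{-\delta n/64}$.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:rules} introduces the shrinkage rules. Section~\ref{sec:main} states the bounds for rules based on the $\ell_1$ norm. Several norms and Gaussian measurements are treated in Section~\ref{sec:ext}. Section~\ref{sec:con} concludes, and the longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write vectors in bold, matrices in capitals and tensors in calligraphic letters. Table~\ref{tab:notation} lists the main notation. A vector is $s$-sparse if it has at most $s$ nonzero entries. We assume $n\ge2$ and $\lambda>0$, and we set $\sign(0)=1$.

\begin{table}[ht]
\centering
\begin{tabular}{l p{11cm}}
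\hline
\textbf{Notation}&\textbf{Explanation}\\
\hline
$[n]$, $u_+$ & $\{1,\dots,n\}$ and $\max\{u,0\}$\\
$\e_j$, $\mathbf 1$ & the $j$-th coordinate vector and the all-ones vector\\
$S_\tau(\z)$ & soft thresholding, with entries $\sign(z_i)(|z_i|-\tau)_+$\\
$V$, $m$ & the row space of the measurement operator, and $m=\dim V$\\
$T(V)$ & the set $\{T(\z):\z\in V\}$\\
\hline
\end{tabular}
\caption{Main notation.}\label{tab:notation}
\end{table}

Let $\A\in\R^{n_1\times n_2\times n_3\times\cdots\times n_d}$ and $\X\in\R^{n_2\times l\times n_3\times\cdots\times n_d}$, and let $*_L$ be the transform-based t-product used in \cite{hq}. We need only that $\X\mapsto\A*_L\X$ is a real linear map whose adjoint is multiplication by $\A^*$. We therefore vectorize $\A*_L\X=\B$ as $A\x=\bb$, where $\x\in\R^n$ and $n=n_2ln_3\cdots n_d$. The row space $V$ of $A$ has dimension $m\le n_1ln_3\cdots n_d$. Except for Theorem~\ref{thm:gauss}, our lower bounds hold for every subspace $V$, and hence for every tensor format and transform. Our constructions use the format $l=n_3=\dots=n_d=1$, in which every subspace is a row space.

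We use two standard facts; see \cite{alon}.

\begin{lemma}\label{lem:rank}
If an $N\times N$ matrix $B$ satisfies $B_{jj}\ne0$ and $\sum_{i\ne j}B_{ji}^2\le\gamma B_{jj}^2$ for all $j$, then $\rank B\ge N/(1+\gamma)$.
\end{lemma}
\begin{proof}
Scale the rows so that $B_{jj}=1$. The trace is at most the sum of the singular values, so $N^2\le\rank(B)\norm{B}_F^2\le\rank(B)N(1+\gamma)$.
\end{proof}

\begin{lemma}\label{lem:incoh}
For $N\ge2$ and $0<\mu<1$, there are $N$ unit vectors in dimension $\lceil4\mu^{-2}\ln N\rceil$ whose pairwise inner products lie in $[-\mu,\mu]$.
\end{lemma}
\begin{proof}
Take independent normalized random sign vectors. By Hoeffding's inequality, each pair fails with probability at most $2/N^2$.
\end{proof}

\section{Shrinkage Rules}\label{sec:rules}

\subsection{Proximal Operator of \texorpdfstring{$\ell_1^p$}{L1p}}

For $p>1$, the optimality condition for the proximal operator gives (compare \cite{prater})
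\begin{equation}\label{eq:prox}
\prox_{\lambda\norm{\cdot}_1^p}(\z)=S_\tau(\z),\qquad\text{where}\quad\tau=p\lambda\norm{S_\tau(\z)}_1^{p-1}.
\end{equation}
The root $\tau\ge0$ is unique because the right side is nonincreasing in $\tau$. For $p=2$ we denote it by $\tau_\lambda(\z)$. The formula in \cite[Lemma 3.1]{hq}, written there in radicals for $p=2,3,4$, is
\begin{equation}\label{eq:Tp}
T_p(\z)=S_{p\lambda g^{p-1}}(\z),\qquad\text{where}\quad g\ge0,\quad g+np\lambda g^{p-1}=\norm{\z}_1.
\end{equation}
In particular, $T_2$ has threshold $2\lambda\norm{\z}_1/(1+2\lambda n)$, and $T_2(c\z)=cT_2(\z)$ for all real $c$.

Equation \eqref{eq:Tp} subtracts the full threshold from every entry, including those below it. For example, if $p=2$, $\lambda=1/2$ and $\z=(1,0)$, then \eqref{eq:prox} gives $(1/2,0)$ and \eqref{eq:Tp} gives $(2/3,0)$. The following classes contain \eqref{eq:Tp} and its natural modifications.

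\begin{definition}
A \textbf{$k$-norm rule} on $\R^n$ is a map $T(\z)=S_{\theta(\z)}(\z)$, where $\theta(\z)\ge0$ is an arbitrary function of $\norm{\z}_1,\norm{\z}_2,\dots,\norm{\z}_k$. The rule is \textbf{relative} if $T(\z)\ne0$ for all $\z\neq0$. It is \textbf{$\lambda$-conservative} if $\theta(\z)\le\tau_\lambda(\z)$ for all $\z$, or equivalently if $\theta(\z)\le2\lambda\norm{T(\z)}_1$ for all $\z$.
\end{definition}

Every conservative rule is relative. By \eqref{eq:prox}, the exact operator never erases a nonzero input when $p>1$. The constant threshold for $p=1$ is not relative, and our lower bounds do not apply to it.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] For $p>1$, the map $T_p$ is a relative $1$-norm rule, and $T_p(V)$ is closed for every subspace $V$. The rule $T_2$ is $\lambda$-conservative.
\item[(b)] Let $T$ be a relative $1$-norm rule, and let $\z\ne0$, $\tau=\theta(\z)$ and $\x=T(\z)$. Then
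\begin{equation}\label{eq:slack}
n\tau<\norm{\z}_1\qquad\text{and}\qquad\sum_{i}(\tau-|z_i|)_+<\norm{\x}_1.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\norm{T_p(\z)}_1\ge\norm{\z}_1-np\lambda g^{p-1}=g$. Thus $T_p$ is relative and $T_2$ is conservative. Moreover, a bound on $T_p(\z)$ bounds $g$, and hence $\z$. Since $T_p$ is continuous, $T_p(V)$ is closed.

(b) The vector $(\norm{\z}_1/n)\mathbf 1$ has the same threshold as $\z$ and is not erased. This gives the first inequality. The second follows from $\sum_i(\tau-|z_i|)_+=n\tau-\norm{\z}_1+\norm{\x}_1$.
\end{proof}

\subsection{Sparse Tensor Recovery}

The sparse model of \cite{hq} is
\begin{equation}\label{eq:model}
\min_{\x}\ \lambda\norm{\x}_1^p+\tfrac12\norm{\x}_2^2\quad\text{s.t.}\quad A\x=\bb.
\end{equation}
Given a shrinkage map $T$ and $\z^{(0)}\in V$, the Kaczmarz iteration selects a set $I$ of horizontal slices at each step and computes
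\begin{equation}\label{eq:iter}
\z^{(i+1)}=\z^{(i)}+t\,\frac{A_I^T(\bb_I-A_I\x^{(i)})}{\norm{\A(I)}_F^2},\qquad\x^{(i+1)}=T(\z^{(i+1)}).
\end{equation}
Here $A_I$ and $\bb_I$ are the rows belonging to those slices. The vectors $\z^{(i)}$ stay in $V$ for all step sizes and index choices. The same is true when momentum is added.

We say that $T$ \textbf{reaches} $\x$ if $\x\in T(V)$. By Lemma~\ref{lem:basic}(a), the iteration with $T_p$ can converge to $\x$ only if $T_p$ reaches $\x$. Conversely, if $\x=T(\z)$ with $\z\in V$ and $\bb=A\x$, then $(\z,\x)$ is a fixed point of \eqref{eq:iter}.

As a benchmark, the usual coherence argument \cite{fuchs} shows that the exact operator needs few measurements.

\begin{proposition}\label{prop:exact}
Let $p=2$ and $s\ge1$. There is a matrix $A$ with $\lceil4(2s+1/\lambda)^2\ln n\rceil$ rows for which the proximal operator reaches every $s$-sparse $\x$. Each such $\x$ is the solution of \eqref{eq:model} with $\bb=A\x$.
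\end{proposition}
\begin{proof}
Take the columns of $A$ from Lemma~\ref{lem:incoh} with $\mu=1/(2s+1/\lambda)$. Let $\x\ne0$ have support $S$, let $A_S$ consist of the corresponding columns, and put
\[
\tau=2\lambda\norm{\x}_1,\qquad\y=(A_S^TA_S)^{-1}(\x_S+\tau\sign(\x_S)),\qquad\z=A^TA_S\y.
\]
Since $s\mu\le1/2$, a Neumann series gives $\norm{\y}_1\le2(\norm{\x}_1+s\tau)=\tau/\mu$. Hence $|z_i|\le\tau$ outside $S$, and $\x=S_\tau(\z)=\prox_{\lambda\norm{\cdot}_1^2}(\z)$. Thus $\z\in V$ is a subgradient of the objective at $\x$, which proves optimality.
\end{proof}

\section{Measurement Analysis}\label{sec:main}

In this section, we bound the number of measurements needed by relative $1$-norm rules. By \eqref{eq:slack}, the entries below the threshold fall short of it by less than $\norm{\x}_1$ in total. A sparse output therefore comes from a vector that resembles a multiple of a sign vector with a few spikes. The proofs are in Appendices~\ref{app:one} and~\ref{app:two}.

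\begin{theorem}\label{thm:one}
\begin{enumerate}
\item[(a)] If a relative $1$-norm rule reaches a nonzero multiple of every $\e_j$, then $n\le m(m+1)/2$.
\item[(b)] If $\lambda\ge1/4$ and $n\le m(m-1)/2$, there is a row space of dimension at most $m$ for which $T_2$ reaches every $1$-sparse vector.
\item[(c)] For every $\lambda>0$ there is a matrix $A$ with $O(\sqrt n+\lambda^{-2})$ rows with the following property. For every $1$-sparse $\x$, iteration \eqref{eq:iter} with $T=T_2$, $\bb=A\x$, a single block, $0<t<2$ and $\z^{(0)}=\x^{(0)}=0$ converges linearly to $\x$.
\end{enumerate}
\end{theorem}

It follows that the convergence statements \cite[Theorems 4.1 and 4.2]{hq}, which concern the proximal operator, do not carry over to formula \eqref{eq:Tp}.

\begin{corollary}
Fix $\lambda>0$ and $p=2$. For all large $n$, there is an instance of \eqref{eq:model} with a $1$-sparse solution to which \eqref{eq:iter} with $T_2$ does not converge, whatever the step sizes, the index sequence and $\z^{(0)}\in V$.
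\end{corollary}
\begin{proof}
The matrix of Proposition~\ref{prop:exact} with $s=1$ has $m(m+1)/2<n$ for large $n$. By Theorem~\ref{thm:one}(a), some $\e_j$ lies outside the closed set $T_2(V)$.
\end{proof}

A second nonzero entry raises the exponent. The hard targets are well scaled, since they consist of two almost equal spikes.

\begin{theorem}\label{thm:two}
\begin{enumerate}
\item[(a)] Let $T$ be a relative $1$-norm rule, $m\ge1$ and $\beta=1/(10\sqrt m)$. Suppose that for all $i\ne j$ there are $\x\in T(V)$ and $c>0$ with
\[
\norm{\x-c\,(\e_i+(1+\beta)\e_j)}_1\le c\beta/2.
\]
Then
\[
\lfloor n/2\rfloor\le2m+400\,m^{3/2}\log_3(54n^{3/2}).
\]
In particular, $m=\Omega((n/\log n)^{2/3})$ with an absolute constant.
\item[(b)] Fix $s\ge2$ and $\lambda>0$. For all large $n$, there is a row space of dimension $O(s^3n^{2/3}\log^4n)$ for which $T_2$ reaches every $s$-sparse vector.
\end{enumerate}
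\end{theorem}

\begin{remark}
For fixed $\lambda$, the least dimension at which $T_2$ reaches all $s$-sparse vectors is thus $\Theta(\sqrt n)$ for $s=1$ and $n^{2/3+o(1)}$ for every fixed $s\ge2$. Part (b) provides fixed points. It does not assert that the iteration finds them from zero.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Thresholds Computed from Several Norms}

A better closed formula might use $\norm{\z}_2,\norm{\z}_3,\dots$ as well. Each additional norm lowers the exponent, but no fixed number of norms removes the polynomial cost. The proof is in Appendix~\ref{app:k}.

\begin{theorem}\label{thm:k}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] Let $T$ be a $\lambda$-conservative $k$-norm rule. Suppose that for every $j$ there is a nonzero $\x\in T(V)$ with $|x_j|\ge\frac12\norm{\x}_1$. Then
\begin{equation}\label{eq:k}
n\le(k+2)(1+4\lambda)^{k+1}\binom{m+k+1}{k+1}.
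\end{equation}
In particular, $m+1\ge n^{1/(k+1)}/(2+8\lambda)$.
\item[(b)] If $\lambda\ge k/4$ and $n\le\binom m{k+1}$, there are a $\lambda$-conservative $k$-norm rule and a row space of dimension at most $m$ for which the rule reaches every $1$-sparse vector.
\end{enumerate}
\end{theorem}

The tolerances in Theorems~\ref{thm:two}(a) and~\ref{thm:k}(a) make these bounds apply to limits of iterates, even for discontinuous rules.

\begin{corollary}\label{cor:log}
Fix $\lambda,K>0$. If a $\lambda$-conservative $k$-norm rule reaches every $1$-sparse vector and $m\le K\ln n$, then $k+1\ge c\ln n$ for some $c=c(\lambda,K)>0$. Conversely, $k=\lceil\log_2n\rceil$ norms suffice with $\lceil4(2+1/\lambda)^2\ln n\rceil$ measurements.
\end{corollary}
\begin{proof}
Put $\eta=(k+1)/\ln n$. The binomial coefficient in \eqref{eq:k} is at most $(e(1+K/\eta))^{k+1}$, and $k+2\le2^{k+1}$. Hence $1\le\eta\ln\big(2e(1+4\lambda)(1+K/\eta)\big)$, which fails for small $\eta$.

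For the converse, let $\mu=\lambda/(1+2\lambda)$ and $\theta(\z)=\mu\norm{\z}_k$. Then $\mu\norm{\z}_\infty\le\theta(\z)\le2\mu\norm{\z}_\infty$. The upper bound gives $\theta(\z)\le2\lambda(\norm{\z}_\infty-\theta(\z))$, so the rule is conservative. Take the columns of $A$ from Lemma~\ref{lem:incoh}. The lower bound shows that $T(A^TA\e_j)$ is a nonzero multiple of $\e_j$. Scaling gives all other multiples.
\end{proof}

\subsection{Gaussian Measurements}

The constructions above are highly structured. Random measurements perform much worse, as we prove in Appendix~\ref{app:gauss}.

\begin{theorem}\label{thm:gauss}
Let $A$ be an $m\times n$ matrix with independent standard normal entries, where $1\le m<n$, and let $\delta=1-m/n$. With probability at least $1-3e^{-\delta n/64}$, the following holds for all relative $1$-norm rules $T$: every nonzero vector in $T(V)$ has more than $e^{-30/\delta}n$ nonzero entries.
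\end{theorem}

In particular, if $m\le n-60n/\ln n$, then with this probability no $T_p$ reaches a nonzero vector with at most $\sqrt n$ nonzero entries, for any $p>1$ and any $\lambda$.

\begin{remark}
These results do not conflict with the synthetic experiments in \cite{hq}. There $n_1=50$ and $n_2=2$, so a generic system is overdetermined and $V=\R^n$. Our bounds also do not address the low-rank algorithm of \cite{hq}.
\end{remark}

\section{Conclusions and Future Works}\label{sec:con}

We have quantified what is lost when the proximal operator of $\ell_1^p$ is replaced by a formula in a few norms. For relative rules based on the $\ell_1$ norm, the exponent of $n$ in the number of measurements needed to reach all sparse targets is $1/2$ for sparsity one and $2/3$ for any larger fixed sparsity. For $\lambda$-conservative rules based on $k$ norms, with fixed $k$ and $\lambda\ge k/4$, it is $1/(k+1)$ for sparsity one. For underdetermined systems the threshold should therefore be computed from \eqref{eq:prox}, which takes one sort and the solution of a scalar equation.

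Three questions remain open. The first is the logarithmic gap in Theorem~\ref{thm:two}. The second is whether $n^{2/3+o(1)}$ measurements allow convergence from zero for $s\ge2$. The third is the exponent for $k\ge2$ norms and $s\ge2$ nonzero entries.

\appendix

\section{Proof of Theorem \ref{thm:one}}\label{app:one}

(a) We square entries, as in the proof of Gerzon's bound \cite{lemmens}. Choose $\z^j\in V$ with threshold $\tau_j$ such that $T(\z^j)$ is a nonzero multiple of $\e_j$. Then $|z^j_i|\le\tau_j$ for $i\ne j$. By \eqref{eq:slack} and the Cauchy--Schwarz inequality, $n\tau_j^2<\norm{\z^j}_2^2$.

Let $B_{ji}=(z_i^j)^2$. The rows of $B$ lie in the span of the entrywise products of pairs of basis vectors of $V$, so $\rank B\le m(m+1)/2$. It remains to show that $B$ is invertible. Suppose that $B\y=0$ with $\y\ne0$. We may assume $\sum_iy_i\ge0$, so the largest entry $y_j$ is positive. Row $j$ gives the contradiction
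\[
0=\tau_j^2\sum_iy_i+\sum_i\big((z_i^j)^2-\tau_j^2\big)y_i\ge y_j\big(\norm{\z^j}_2^2-n\tau_j^2\big)>0.
\]

(b) Index the coordinates by $n$ distinct two-element subsets of $[m]$. Let $\chi_v$ be the indicator vector of the subsets containing $v$, and let $V$ be spanned by $\chi_1,\dots,\chi_m$. Then $\mathbf 1=\frac12\sum_v\chi_v\in V$. For a coordinate $j=\{u,v\}$, the vector $\z=2\chi_u+2\chi_v-\mathbf 1$ equals $3$ at $j$ and $\pm1$ elsewhere. Its threshold $2\lambda(n+2)/(1+2\lambda n)$ is at least $1$ when $\lambda\ge1/4$. Since $T_2$ is relative, $T_2(\z)$ is a nonzero multiple of $\e_j$. Scaling gives all other multiples.

(c) For every integer $r\ge1$, de Caen \cite{decaen} constructed $2^{4r-1}$ unit vectors in dimension $3\cdot2^{2r-1}-1$ with pairwise inner products $\pm\alpha$, where $\alpha=1/(2^r+1)$. Take the least $r$ with $2^{4r-1}\ge n$ and $2^r\ge1/(2\lambda)$, and use $n$ of these vectors as the columns of $A$. Then $A$ has $O(\sqrt n+\lambda^{-2})$ rows, and $\alpha\le2\lambda/(1+2\lambda)$. The threshold of $A^TA\e_j$ is therefore
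\[
\kappa=\frac{2\lambda(1+(n-1)\alpha)}{1+2\lambda n}\in[\alpha,1),
\]
so $T_2(cA^TA\e_j)=(1-\kappa)c\,\e_j$. Let $\x=\xi\e_j$. Since $\norm{A}_F^2=n$, induction gives $\z^{(i)}=c_iA^TA\e_j$ with $c_{i+1}=c_i+\frac tn(\xi-(1-\kappa)c_i)$. Each step multiplies $\x^{(i)}-\x$ by $1-t(1-\kappa)/n\in(0,1)$.\qed

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

\subsection{The Lower Bound}

Large sets of equiangular lines obey an integrality constraint due to Neumann \cite{lemmens}. The next lemma plays that role for approximate sign vectors.

\begin{lemma}\label{lem:int}
Let $Z=W+E$ be $N\times N$ matrices, where $W$ has integer entries of magnitude at most $2$, and $E$ is invertible with rows of Euclidean norm at most $1/3$. If $\rank Z\le m$ and $m\ge1$, then $N\le m\log_3(54N^{3/2})$.
\end{lemma}
\begin{proof}
Let $r=\rank W$. Since $E$ is invertible, $N\le r+m$, so we may assume $r\ge1$. Take a nonzero $r\times r$ minor of $W=Z-E$. It is an integer. Expand it by linearity in each row. Terms with more than $m$ rows from $Z$ vanish, and each row of $Z$ has norm at most $3\sqrt N$. Hadamard's inequality gives
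\[
1\le\sum_{h=0}^{m}\binom rh(3\sqrt N)^h3^{h-r}\le3^{-r}\sum_{h=0}^m(9N^{3/2})^h\le3^{-r}(18N^{3/2})^m.
\]
Thus $r\le m\log_3(18N^{3/2})$, and the claim follows.
\end{proof}

Fix $\lfloor n/2\rfloor$ disjoint pairs $(i_u,j_u)$. For each pair, choose $\z^u\in V$, its threshold $\tau_u$ and $\x^u=S_{\tau_u}(\z^u)$ as in the hypothesis. Divide all three by $c$, which preserves \eqref{eq:slack}. Then $x^u_{i_u}$ and $x^u_{j_u}$ are at least $1-\beta/2$, every other entry of $\x^u$ has magnitude at most $\beta/2$, and
\begin{equation}\label{eq:pair}
\frac\beta2\le x^u_{j_u}-x^u_{i_u}\le\frac{3\beta}2,\qquad
\sum_i\big||z_i^u|-\tau_u\big|<2\norm{\x^u}_1\le5.
\end{equation}

\emph{Step 1: few thresholds are small.} Suppose that $N_0$ pairs have $\tau_u<6\beta$. On these pairs, the matrix $(z^u_{i_v})_{u,v}$ has rank at most $m$. For $v\ne u$,
\[
\frac{|z^u_{i_v}|}{z^u_{i_u}}\le\frac{6.5\beta}{1-\beta/2}\le7\beta\le\frac1{\sqrt{2m}}.
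\]
Lemma~\ref{lem:rank} gives $N_0\le m(1+N_0/(2m))$, so $N_0\le2m$. Discard these pairs. There remain $N_1\ge\lfloor n/2\rfloor-2m$ pairs, all with $\tau_u\ge6\beta$.

\emph{Step 2: a subfamily with small interactions.} For distinct remaining pairs $u,v$, set
\[
w_{uv}=\big||z^u_{i_v}|-\tau_u\big|+\big||z^u_{j_v}|-\tau_u\big|.
\]
By \eqref{eq:pair}, $\sum_{v\ne u}w_{uv}\le5$. Select each remaining pair independently with probability $\beta/20$. Given that $u$ is selected, the sum of $w_{uv}$ over the other selected pairs has mean at most $\beta/4$. By Markov's inequality, it is below $\beta/2$ with probability at least $1/2$. Delete the selected pairs for which this fails. Some outcome leaves a set $I$ with
\[
N:=|I|\ge\frac{\beta N_1}{40}=\frac{N_1}{400\sqrt m},\qquad\sum_{v\in I\setminus\{u\}}w_{uv}<\frac\beta2\quad(u\in I).
\]

\emph{Step 3: integrality.} If $N=0$, then $N_1=0$ and we are done. Otherwise define, for $u,v\in I$,
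\[
Z_{uv}=\frac{z^u_{j_v}-z^u_{i_v}}{\tau_u},\qquad W_{uv}=\sign(z^u_{j_v})-\sign(z^u_{i_v}),\qquad E=Z-W.
\]
The rows of $Z$ are images of vectors of $V$ under one linear map, so $\rank Z\le m$. We have
\[
E_{uu}=\frac{x^u_{j_u}-x^u_{i_u}}{\tau_u}\in\Big[\frac{\beta}{2\tau_u},\frac{3\beta}{2\tau_u}\Big],\qquad
\sum_{v\ne u}|E_{uv}|\le\sum_{v\in I\setminus\{u\}}\frac{w_{uv}}{\tau_u}<\frac\beta{2\tau_u}.
\]
Hence $E$ is strictly diagonally dominant, and so invertible. Its rows have $\ell_1$ norm at most $2\beta/\tau_u\le1/3$. Lemma~\ref{lem:int} gives $N\le m\log_3(54n^{3/2})$. Together with Steps 1 and 2, this proves (a).\qed

\subsection{The Construction}

We first build near-sign vectors with one spike of any prescribed real height. The placement of sign patterns along the lines of a plane is borrowed from Steiner equiangular tight frames \cite{fickus}. Let $r=2^J$ satisfy $n^{1/3}\le r<2n^{1/3}$, and put $R=4Jr$.

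\begin{lemma}\label{lem:spike}
There is a subspace $U\subset\R^n$ of dimension $O(n^{2/3}\log^3n)$ that contains a vector in $\{\pm1\}^n$ and has the following property. For each $j\in[n]$ and $a\in[0,R-1]$, some $\z\in U$ satisfies $z_j=1+a$ and $|z_i|\le1$ for $i\ne j$, with $|z_i|<1$ for at most $r$ indices.
\end{lemma}
\begin{proof}
Let $H_{2^\ell}$ be the Sylvester--Hadamard matrix of order $2^\ell$, and let $B_\ell=I_{r/2^\ell}\otimes H_{2^\ell}$. List the rows of $B_0,\dots,B_{J-1}$ and of $J$ copies of $B_J$. These are $2Jr$ vectors in $\{0,\pm1\}^r$. Since $B_\ell^TB_\ell=2^\ell I$, the vector $2^\ell\e_h$ is a combination of the rows of $B_\ell$ with coefficients in $\{0,\pm1\}$. Every integer $0\le\kappa\le Jr$ is a sum of at most $J$ copies of $r$ and of distinct powers of two below $r$. Hence $\kappa\e_h$ is such a combination of the listed rows.

Replace each listed row $\g$ by the four rows $\g^+,\g^+,\g^-,\g^-$, where $\g^\pm$ is $\g$ with its zeros changed to $\pm1$. With coefficients $\pm1$, these four rows can produce each of $4\g$, $-4\g$ and $0$. Choose a prime $q$ with $8Jr<q<16Jr$, and append $q+1-8Jr$ all-ones rows. Their number is even, so they can cancel in pairs. We obtain $G\in\{\pm1\}^{(q+1)\times r}$ such that, for all $h\in[r]$ and integers $0\le\kappa\le Jr$,
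\begin{equation}\label{eq:G}
G^T\y=4\kappa\e_h\quad\text{for some }\y\in\{\pm1\}^{q+1}.
\end{equation}
By Lemma~\ref{lem:incoh}, choose unit vectors $\w_1,\dots,\w_r\in\R^D$ with $D=\lceil16\ln r\rceil$ and pairwise inner products in $[-\frac12,\frac12]$.

Index coordinates by $(v,h)\in\mathbb F_q^2\times[r]$, and label the directions of the affine plane $\mathbb F_q^2$ by $b\in[q+1]$. Let $U$ be spanned by two kinds of vectors.
\begin{itemize}
\item For each line of direction $b$, take the vector equal to $G_{bh}$ at $(v,h)$ if $v$ is on the line, and zero elsewhere.
\item For each point $v$ and each $\w\in\R^D$, take the vector equal to $\langle\w,\w_h\rangle$ at $(v,h)$ for all $h$, and zero at other points.
\end{itemize}
Then $\dim U\le q^2+q+Dq^2=O(J^3r^2)$. The sum over a parallel class of lines is a sign vector.

Given $j=(v,h)$ and $a$, write $1+a=4\kappa+\eta$ with an integer $0\le\kappa\le Jr$ and $|\eta|\le2$. Combine the $q+1$ lines through $v$ with the signs $\y$ from \eqref{eq:G}. Every other point lies on exactly one of these lines, so its entries are $\pm1$. The entries at $v$ form the vector $4\kappa\e_h$. Now add the vector of the second kind at $v$ with $\w=\eta\w_h$. Entry $j$ becomes $1+a$, and the other entries at $v$ lie in $[-1,1]$. Finally, since $q^2r\ge n$, we restrict $U$ to any $n$ coordinates.
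\end{proof}

To combine $s$ spikes we use a perfect hash family \cite{fredman}. A random map $[n]\to[s^2]$ is injective on a given $s$-set with probability greater than $1/2$. By a union bound, there are $\lceil s\log_2n\rceil$ maps such that every $s$-set is mapped injectively by one of them. For each fiber of each map, take all vectors of $U$ and set their entries outside the fiber to zero. Let $V$ be spanned by these vectors and by $\e_1,\dots,\e_{sR}$, where $sR\le n$ for large $n$. Then $\dim V=O(s^3n^{2/3}\log^4n)$.

Let $\x\ne0$ be $s$-sparse. By homogeneity of $T_2$, we may assume $\norm{\x}_\infty=R-1$. Choose a map that is injective on the support of $\x$. On the fiber containing a support index $j$, use $\sign(x_j)$ times the vector of Lemma~\ref{lem:spike} with $a=|x_j|$. On all other fibers use the sign vector in $U$. The resulting $\z\in V$ satisfies $S_1(\z)=\x$, and for large $n$
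\[
\norm{\z}_1\ge n+\norm{\x}_1-sr\ge n+(4J-s)r-1\ge n+\frac1{2\lambda}.
\]
Now shrink continuously to zero the entries of $\z$ that are indexed by $[sR]$ and lie outside the support of $\x$. This keeps $\z\in V$ and $S_1(\z)=\x$. At the end, $\norm{\z}_1\le n-(sR-s)+\norm{\x}_1\le n$. At some intermediate point, therefore, $\norm{\z}_1=n+1/(2\lambda)$. There the threshold of $T_2$ equals $1$, and $T_2(\z)=\x$. This proves (b).\qed

\section{Proof of Theorem \ref{thm:k}}\label{app:k}

Write $k=2h+1+\epsilon$ with an integer $h\ge0$ and $\epsilon\in\{0,1\}$. We will use the following observation. If $f$ is a polynomial in $u-u_0$ with nonnegative coefficients and no constant term, then $f$ is nondecreasing on $[u_0,\infty)$ and
\begin{equation}\label{eq:super}
\sum_if(u_0+a_i)\le f\Big(u_0+\sum_ia_i\Big)\qquad(a_i\ge0).
\end{equation}

The next lemma is an equal-weight analogue of the principal representations in the classical moment problem \cite{karlin}. See \cite{kostov} for related results on power sums.

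\begin{lemma}\label{lem:moment}
For every nonzero $\y\in[0,\infty)^n$ there is $\w\in[0,\infty)^n$ with the same first $k$ power sums such that $M:=\norm{\w}_\infty\le\norm{\y}_\infty$ and the following holds. For some $r_1,\dots,r_h\in[0,M]$, all but at most $k$ entries of $\w$ are roots of
\[
P(u)=u^\epsilon(M-u)\prod_{\ell=1}^h(u-r_\ell)^2.
\]
\end{lemma}
\begin{proof}
The nonnegative vectors with the prescribed power sums form a compact set. Choose $\w$ in this set to minimize $M$, and then to minimize the number of entries equal to $M$. We claim that $\w$ has no $k+1$ entries, at distinct positions, that satisfy
\begin{equation}\label{eq:pattern}
M=u_1>u_2\ge u_3>u_4\ge u_5>\cdots,\qquad\text{with }u_{k+1}>0\text{ if $k$ is even}.
\end{equation}
Suppose that it does. The polynomial $\Pi(u)=\prod_{i=1}^{k+1}(u-u_i)$ is negative on each interval $(u_{2\ell},u_{2\ell-1})$ with $1\le\ell\le h+1$. If $k$ is even, it is also negative on $(0,u_{k+1})$. For small $\eta>0$, the polynomial $\Pi+\eta$ has two roots in each interval of the first kind, and one in $(0,u_{k+1})$ if $k$ is even. These are all its $k+1$ roots, and they lie in $(0,M)$. Only the constant coefficient has changed, so by Newton's identities they have the same first $k$ power sums as $u_1,\dots,u_{k+1}$. Substituting them into $\w$ contradicts the choice of $\w$. This proves the claim.

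List the entries of $\w$ below $M$, omitting zeros if $k$ is even. For $\ell=1,\dots,h$, let $u_{2\ell}\ge u_{2\ell+1}$ be the two largest entries in the list, set $r_\ell=u_{2\ell+1}$, and delete all entries that are at least $r_\ell$. At most one deleted entry differs from $r_\ell$. If fewer than two entries are available at some step, stop and set the remaining $r_\ell$ to zero. If all $h$ steps are completed, at most one entry is left, since \eqref{eq:pattern} does not occur. In either case, at most $h+1\le k$ entries are not roots of $P$.
\end{proof}

(a) For each $j$, choose $\z\in V$ with $\x=T(\z)$ as in the hypothesis. We construct a vector $\mathbf f$, obtained by applying a polynomial of degree at most $k+1$ to each entry of $\z$, such that
\begin{equation}\label{eq:row}
f_j\ne0,\qquad\sum_{i\ne j}f_i^2\le\gamma f_j^2,\qquad\gamma=1+4\lambda\big(2+k(1+4\lambda)^k\big).
\end{equation}
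If $\theta(\z)=0$, take $\mathbf f=\z=\x$. Otherwise put $\theta=\theta(\z)$, $y_i=|z_i|/\theta$ and $a=y_j-1=|x_j|/\theta$. Since $\theta\le2\lambda\norm{\x}_1\le4\lambda|x_j|$, we have
\begin{equation}\label{eq:a}
a\ge\frac1{4\lambda},\qquad\sum_{i\ne j}(y_i-1)_+\le a.
\end{equation}

Apply Lemma~\ref{lem:moment} to $\y$. The vector $\theta\w$ has the same first $k$ norms as $\z$, and hence the same threshold. It is not erased, so $1<M\le1+a$. Since $\deg P=k$ and $P\le M^k$ on $[0,M]$,
\[
\sum_iP(y_i)=\sum_iP(w_i)\le k(1+a)^k.
\]
Let $\rho_\ell=\min\{r_\ell,1\}$ and $Q(u)=u^\epsilon(1-u)\prod_\ell(u-\rho_\ell)^2$. Comparing factors, we have $0\le Q\le P$ on $[0,1]$, $Q\le0\le P$ on $[1,M]$, and $Q\le P\le0$ on $[M,\infty)$. Thus $\sum_iQ(y_i)\le k(1+a)^k$.

By \eqref{eq:super} and \eqref{eq:a}, the indices $i\ne j$ with $y_i>1$ contribute at most $|Q(1+a)|$ to $\sum_i|Q(y_i)|$. Also $(1+a)^k\le(1+4\lambda)^ka^k\le(1+4\lambda)^k|Q(1+a)|$. Therefore
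\begin{equation}\label{eq:Q}
\sum_{i:\,y_i\le1}Q(y_i)\le\big(2+k(1+4\lambda)^k\big)\,|Q(1+a)|.
\end{equation}

Now set $F(u)=u^\epsilon(u^2-1)\prod_\ell(u^2-\rho_\ell^2)$ and $f_i=F(z_i/\theta)$. The polynomial $F$ has degree $k+1$ and is even or odd, so $f_i^2=F(y_i)^2$. For $u\ge0$,
\[
F(u)^2=|Q(u)|\,|1-u|\,G(u),\qquad G(u)=u^\epsilon(1+u)^2\prod_\ell(u+\rho_\ell)^2,
\]
and $G$ is increasing. Hence $f_j^2=a|Q(1+a)|G(1+a)>0$, while $f_i^2\le Q(y_i)G(1+a)$ when $y_i\le1$. By \eqref{eq:Q} and \eqref{eq:a}, the indices with $y_i\le1$ contribute at most $(\gamma-1)f_j^2$ to the sum in \eqref{eq:row}. The other indices $i\ne j$ satisfy $\sum|f_i|\le|f_j|$, by \eqref{eq:super} applied to $F$. This proves \eqref{eq:row}.

The $n$ vectors $\mathbf f$ lie in the span of the entrywise monomials of degree at most $k+1$ in a basis of $V$. This span has dimension at most $\binom{m+k+1}{k+1}$. Since $1+\gamma\le(k+2)(1+4\lambda)^{k+1}$, Lemma~\ref{lem:rank} gives \eqref{eq:k}. The last assertion follows from $k+2\le2^{k+1}$ and $\binom{m+k+1}{k+1}\le(m+1)^{k+1}$.

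(b) Use the largest conservative threshold,
\[
\theta(\z)=\inf\{\tau_\lambda(\w):\norm{\w}_\ell=\norm{\z}_\ell\text{ for all }\ell\in[k]\}.
\]
It defines a $\lambda$-conservative $k$-norm rule with $T(c\z)=cT(\z)$. For the row space we use the standard incidence example of a matrix with few distinct entries; see \cite{bukh}. Index the coordinates by distinct $(k+1)$-subsets $E_1,\dots,E_n$ of $[m]$. Let $V$ be spanned by the $m$ indicator vectors $\chi_v$ of the subsets containing $v$. Then $\mathbf 1=\sum_v\chi_v/(k+1)\in V$. For each $j$, the vector $\z$ with $z_i=2|E_i\cap E_j|-k$ therefore lies in $V$.

We have $z_j=k+2$, and every other $|z_i|$ is a root of
\[
P_0(u)=u^\epsilon(k-u)\prod_{\ell=1}^h\big(u-(k-2\ell)\big)^2.
\]
This polynomial has degree $k$ and is nonnegative on $[0,k]$. If $\w$ has the same first $k$ norms as $\z$, then $\sum_iP_0(|w_i|)=P_0(k+2)<0$. By \eqref{eq:super},
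\[
|P_0(k+2)|\le\sum_{i:\,|w_i|>k}\big|P_0(|w_i|)\big|\le\big|P_0\big(k+\norm{S_k(\w)}_1\big)\big|.
\]
Since $|P_0|$ is strictly increasing on $[k,\infty)$, we get $\norm{S_k(\w)}_1\ge2$. Thus $2\lambda\norm{S_k(\w)}_1\ge k$, which means $\tau_\lambda(\w)\ge k$. It follows that $\theta(\z)\ge k$. The rule is relative, so $T(\z)$ is a nonzero multiple of $\e_j$. Scaling completes the proof.\qed

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

Let $D=\delta n$, $\varepsilon=e^{-30/\delta}$ and $s=\lfloor\varepsilon n\rfloor$. We may assume $s\ge1$. For $0<\delta\le1$,
\begin{equation}\label{eq:eps}
\varepsilon\ln(e/\varepsilon)\le\delta/64,\qquad\eta:=216\,\varepsilon^{1/2}\delta^{-3/2}\le e^{-1-8/\delta}.
\end{equation}
In particular, $s\le D/64$ and $\binom ns\le(e/\varepsilon)^{\varepsilon n}\le e^{D/64}$.

By rotation invariance, we may take $V=\ker K$, where $K$ is a $D\times n$ standard Gaussian matrix. Write $K_S$ for its columns indexed by $S$. For an $N\times N'$ standard Gaussian matrix with $N\ge N'$ and for $u\ge0$, each of the events $\sigma_{\max}>\sqrt N+\sqrt{N'}+u$ and $\sigma_{\min}<\sqrt N-\sqrt{N'}-u$ has probability at most $e^{-u^2/2}$ \cite[Theorem II.13]{davidson}. Apply this to $K^T$ with $u=\sqrt n$ and to each $K_S$ with $u=\sqrt D/4$. Outside an event of probability at most $e^{-n/2}+e^{-D/64}$,
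\begin{equation}\label{eq:good}
\sigma_{\max}(K)\le3\sqrt n,\qquad\sigma_{\min}(K_S)\ge\sqrt D/2\quad\text{for all }|S|=s.
\end{equation}

Assume \eqref{eq:good}. Suppose that $\z\in V$ has threshold $\tau$, and that $\x=T(\z)\ne0$ is supported in a set $S$ of size $s$. Since $K\x=-K(\z-\x)$ and $\norm{\z-\x}_2\le\tau\sqrt n$, we get $\norm{\x}_2\le6n\tau/\sqrt D$. Hence $\tau>0$, and we rescale $\z$, $\x$ and $\tau$ so that $\tau=1$. Then $\norm{\x}_1\le6n\sqrt{\varepsilon/\delta}$. For $\y=\sign(\z_{S^c})$, inequality \eqref{eq:slack} gives
\[
\norm{\z_{S^c}-\y}_2^2\le\sum_{i\notin S}(1-|z_i|)\le6n\sqrt{\varepsilon/\delta}.
\]
Let $\Pi_S$ project onto the orthogonal complement of the range of $K_S$. Since $\Pi_SK_{S^c}\z_{S^c}=0$,
\begin{equation}\label{eq:small}
\frac{\norm{\Pi_SK_{S^c}\y}_2^2}{n-s}\le\frac{54n^2\sqrt{\varepsilon/\delta}}{n-s}\le\eta\nu,\qquad\nu:=D-s\ge\frac{\delta n}2.
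\end{equation}

For a fixed set $S$ and a fixed sign vector $\y$, the left side of \eqref{eq:small} is a $\chi^2$ variable with $\nu$ degrees of freedom. By the Chernoff bound and \eqref{eq:eps}, it is at most $\eta\nu$ with probability at most $(e\eta)^{\nu/2}\le e^{-2n}$. There are at most $3^n$ pairs $(S,\y)$. The total failure probability is therefore at most
\[
e^{-n/2}+e^{-D/64}+(3/e^2)^n\le3e^{-\delta n/64}.
\]
This completes the proof.\qed

\begin{thebibliography}{99}

\bibitem{lorenz}
Dirk~A. Lorenz, Stephan Wenger, Frank Sch\"opfer, and Marcus Magnor.
\newblock A sparse Kaczmarz solver and a linearized Bregman method for online compressed sensing.
\newblock {\em arXiv:1403.7543}, 2014.

\bibitem{schopfer}
Frank Sch\"opfer and Dirk~A. Lorenz.
\newblock Linear convergence of the randomized sparse Kaczmarz method.
\newblock {\em Mathematical Programming}, 173:509--536, 2019.

\bibitem{chen}
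Xuemei Chen and Jing Qin.
\newblock Regularized Kaczmarz algorithms for tensor recovery.
\newblock {\em SIAM Journal on Imaging Sciences}, 14(4):1439--1471, 2021.

\bibitem{laiyin}
Ming-Jun Lai and Wotao Yin.
\newblock Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm.
\newblock {\em SIAM Journal on Imaging Sciences}, 6(2):1059--1091, 2013.

\bibitem{hq}
Katherine Henneberger and Jing Qin.
\newblock Power of $\ell_1$-norm regularized Kaczmarz algorithms for high-order tensor recovery.
\newblock {\em arXiv:2405.08275}, May 2024.

\bibitem{prater}
Ashley Prater-Bennette, Lixin Shen, and Erin~E. Tripp.
\newblock A constructive approach for computing the proximity operator of the $p$-th power of the $\ell_1$ norm.
\newblock {\em Applied and Computational Harmonic Analysis}, 67:101572, 2023.

\bibitem{lemmens}
P.~W.~H. Lemmens and J.~J. Seidel.
\newblock Equiangular lines.
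\newblock {\em Journal of Algebra}, 24:494--512, 1973.

\bibitem{dgs}
P.~Delsarte, J.~M. Goethals, and J.~J. Seidel.
\newblock Spherical codes and designs.
\newblock {\em Geometriae Dedicata}, 6:363--388, 1977.

\bibitem{bukh}
Boris Bukh.
\newblock Ranks of matrices with few distinct entries.
\newblock {\em Israel Journal of Mathematics}, 222:165--200, 2017.

\bibitem{liu}
Haoyang Liu and Rina Foygel Barber.
\newblock Between hard and soft thresholding: optimal iterative thresholding algorithms.
\newblock {\em arXiv:1804.08841}, 2018.

\bibitem{foucart}
Simon Foucart and Holger Rauhut.
\newblock {\em A Mathematical Introduction to Compressive Sensing}.
\newblock Birkh\"auser, 2013.

\bibitem{alon}
Noga Alon.
\newblock Perturbed identity matrices have high rank: proof and applications.
\newblock {\em Combinatorics, Probability and Computing}, 18:3--15, 2009.

\bibitem{fuchs}
Jean-Jacques Fuchs.
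\newblock On sparse representations in arbitrary redundant bases.
\newblock {\em IEEE Transactions on Information Theory}, 50(6):1341--1344, 2004.

\bibitem{decaen}
D.~de~Caen.
\newblock Large equiangular sets of lines in Euclidean space.
\newblock {\em Electronic Journal of Combinatorics}, 7:R55, 2000.

\bibitem{fickus}
Matthew Fickus, Dustin~G. Mixon, and Janet~C. Tremain.
\newblock Steiner equiangular tight frames.
\newblock {\em Linear Algebra and its Applications}, 436(5):1014--1027, 2012.

\bibitem{fredman}
Michael~L. Fredman and J\'anos Koml\'os.
\newblock On the size of separating systems and families of perfect hash functions.
\newblock {\em SIAM Journal on Algebraic and Discrete Methods}, 5(1):61--68, 1984.

\bibitem{karlin}
Samuel Karlin and William~J. Studden.
\newblock {\em Tchebycheff Systems: With Applications in Analysis and Statistics}.
\newblock Interscience, 1966.

\bibitem{kostov}
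Vladimir~P. Kostov.
\newblock On the geometric properties of Vandermonde's mapping and on the problem of moments.
\newblock {\em Proceedings of the Royal Society of Edinburgh Section A}, 112:203--211, 1989.

\bibitem{davidson}
Kenneth~R. Davidson and Stanis{\l}aw~J. Szarek.
\newblock Local operator theory, random matrices and Banach spaces.
\newblock In {\em Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366. North-Holland, 2001.

\end{thebibliography}
\end{document}
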